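\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bchi}{\boldsymbol{\chi}}

\begin{document}

\title{A Short Convergence Proof for Distributed Aggregative Optimization with Quantized Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Chen and Liang that their algorithm D-QAGT solves a strongly convex aggregative optimization problem at a linear rate with finitely many bits per message. We measure the new state of each tracking variable from its previous network average. One inequality then bounds the consensus error, the increment and the quantizer input together, and convergence follows by a one-step induction. The proof gives a rate at least as good as the original one and needs fewer quantization levels. The original proof uses a stepsize restriction that its statement omits. We assume a weaker restriction, and show by an example that it cannot be dropped.
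\end{abstract}

\section{INTRODUCTION}

In many multi-agent tasks, such as placement and formation control, the cost of an agent depends on its own decision and on an average over the whole network. Li, Xie and Hong~\cite{LXH} modelled such tasks by the aggregative optimization problem
\begin{equation}\label{problem}
\min_{\bx\in\R^{Nn}} f(\bx):=\sum_{i=1}^N f_i(x_i,\chi(\bx)),\qquad
\chi(\bx):=\frac1N\sum_{i=1}^N g_i(x_i),
\end{equation}
where agent $i$ holds $x_i\in\R^n$ and knows only $f_i:\R^n\times\R^r\to\R$ and $g_i:\R^n\to\R^r$. They proved that a gradient tracking method with exact communication converges linearly. Chen and Liang~\cite{CL} added a finite-level encoder and decoder, of the kind used for consensus in~\cite{LFXZ}. Their main theorem gives an explicit number of quantization levels for which the resulting algorithm, D-QAGT, still converges linearly.

However, the proof in~\cite{CL} is long, mainly for three reasons. i) Following~\cite{LXH}, it derives three coupled error estimates, and studies their coefficient matrix by eigenvalue perturbation, Perron--Frobenius theory and a determinant. ii) It bounds the powers of this matrix by Schur triangularization and sums over all past quantization errors. iii) It needs a second round of estimates to show that the quantizers do not saturate. The analysis of quantized gradient tracking in~\cite{XWYX} has a similar outline. The general results in~\cite{MSL,MSLee} assume that the unquantized method contracts in some norm, so they need an analysis such as~\cite{LXH} as input, and their constants depend on that norm. Our contributions are the following.

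\begin{itemize}
\item We treat both tracking variables by one lemma, whose single estimate also excludes saturation. Three error bounds of the form $U\gamma^k$, $V\gamma^k$, $W\gamma^k$ then pass directly from step $k$ to step $k+1$. The radii $U,V,W$ are given by a formula. No eigenvalue perturbation, triangularization or sum over past errors is needed.
\item We recover the theorem of~\cite{CL} with its own constants (Corollary~\ref{cor}). One third of its lower bound on the number of levels is already enough.
\item We make the stepsize hypothesis precise. The proof in~\cite{CL} applies a lemma of~\cite{LXH} that requires $\alpha\le 1/l_1$, where $l_1$ is the smoothness constant. This condition appears in the theorem of~\cite{LXH} but not in that of~\cite{CL}, which is false without some such condition. We require only $\alpha\le2/(\mu+l_1)$, where $\mu\le l_1$ is the strong convexity constant.
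\end{itemize}

Several ingredients come from earlier work. Excluding saturation by induction is the method of~\cite{LFXZ}. Pu, Zeilinger and Jones~\cite{PZJ} view a quantized method as inexact gradient descent and choose geometrically shrinking ranges from linear inequalities. Passing geometric bounds around a cycle of variables is the small-gain idea of~\cite{NOS}. Bounding a spectral radius by a positive test vector is classical~\cite{HJ}, and is used for gradient tracking in~\cite{XK}. No result of these works is assumed below.

Section 2 fixes the notation and assumptions. Section 3 recalls the algorithm and proves convergence. Section 4 gives two examples on the stepsize, and Section 5 concludes. Two lemmas on a $3\times3$ matrix are proved in the Appendix.

\section{PRELIMINARIES AND PROBLEM FORMULATION}

\subsection{Basic notations and notions}

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_\infty$ for the maximum norm, and $\rho(\cdot)$ for the spectral radius. Bold letters stack the agents' vectors, and $(a;b;c)$ is a column vector. Inequalities between vectors or matrices are entrywise. We use two standard facts.

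\begin{itemize}
\item[(F1)] If $0\le M\le M'$ are square matrices, then $\|M\|\le\|M'\|$. Since $\rho(M)=\lim_k\|M^k\|^{1/k}$, also $\rho(M)\le\rho(M')$. In particular, a principal submatrix of $M$ has spectral radius at most $\rho(M)$.
\item[(F2)] If $\varphi$ is $\mu$-strongly convex, $\nabla\varphi$ is $l$-Lipschitz and $0<\alpha\le2/(\mu+l)$, then $x\mapsto x-\alpha\nabla\varphi(x)$ is $(1-\mu\alpha)$-Lipschitz. Indeed, for $\varphi\in C^2$ the Jacobian is symmetric with spectrum in $[1-l\alpha,1-\mu\alpha]$, and $l\alpha-1\le1-\mu\alpha$. Mollification, which preserves $\mu$ and $l$, gives the general case.
\end{itemize}

\subsection{Graph theory}

The agents communicate over a strongly connected directed graph with weight matrix $A=(a_{ij})$. Let $J=\frac1N\mathbf 1_N\mathbf 1_N^T$.

\begin{assumption}\label{a1}
The matrix $A$ is doubly stochastic and $\kappa:=\|A-J\|<1$.
\end{assumption}

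In~\cite{CL}, the inequality $\kappa<1$ is part of the stepsize rule. We also write $A$ and $J$ for $A\otimes I_r$ and $J\otimes I_r$. Thus $J$ is the orthogonal projection onto the consensus vectors $\mathbf 1_N\otimes v$, $v\in\R^r$, and
\begin{equation}\label{graph}
JA=AJ=J,\qquad A-J=(A-J)(I-J),\qquad \|I-A\|\le\|I-J\|+\kappa\le2 .
\end{equation}

\subsection{Problem formulations}

Let the $f_i$ and $g_i$ be differentiable. Put $f(\bx,\bz)=\sum_i f_i(x_i,z_i)$, with partial gradients $\nabla_1f$ and $\nabla_2f$. Let $g(\bx)$ stack the $g_i(x_i)$, and let $\nabla g(\bx)$ be block diagonal with blocks $\nabla g_i(x_i)\in\R^{n\times r}$. Define
\[
F(\bx,\bz)=\nabla_1f(\bx,\bz)+\nabla g(\bx)\,J\,\nabla_2f(\bx,\bz).
\]
Since $Jg(\bx)=\mathbf 1_N\otimes\chi(\bx)$, the chain rule gives the gradient of the objective in~\eqref{problem} as
\begin{equation}\label{chain}
\nabla f(\bx)=F(\bx,Jg(\bx)).
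\end{equation}

\begin{assumption}\label{a2}
There are constants $\mu,l_1,l_2,l_3>0$ such that:

i) $f(\bx)$ is $\mu$-strongly convex, $\nabla f$ is $l_1$-Lipschitz, and $F(\bx,\bz)$ is $l_1$-Lipschitz in $\bz$;

ii) $\|\nabla_2f(\bx,\bz)-\nabla_2f(\bx',\bz')\|\le l_2(\|\bx-\bx'\|+\|\bz-\bz'\|)$;

iii) $\|\nabla g_i(x_i)\|\le l_3$ for all $i$, so that $\|\nabla g\|\le l_3$ and $g$ is $l_3$-Lipschitz.
\end{assumption}

These conditions are all assumed in~\cite{CL}, where iii) has the smaller bound $l_3/N$. They are called local there, but the constants are fixed, and a local Lipschitz bound with the same constant everywhere is global. Remark~\ref{local} covers constants that are valid only on a bounded region. We denote the unique minimizer of~\eqref{problem} by $\bx^*$.

\section{Main Result}

We first recall D-QAGT in a form that displays its two identical parts, and then prove convergence.

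\subsection{Distributed quantized algorithm}

\textbf{Quantizer:} The map $Q$ rounds each coordinate to the nearest point of $\{-L,\dots,L\}$, with ties broken towards zero. It is \emph{unsaturated} at $v$ if $\|v\|_\infty\le L+\frac12$. In that case $\|v-Q(v)\|_\infty\le\frac12$.

\medskip\noindent
\textbf{Tracker:} Fix $l_0>0$ and $\gamma\in(0,1)$, and let $l(k)=l_0\gamma^k$. The \emph{tracker} of a signal $\bh(k)\in\R^{Nr}$ starts from $\bz(0)=\bh(0)$ and $\hat\bz(-1)=0$, and for $k\ge0$ obeys
\begin{align}
\hat\bz(k)&=\hat\bz(k-1)+l(k)\,Q\Big(\frac{\bz(k)-\hat\bz(k-1)}{l(k)}\Big),\label{code}\\
\bz(k+1)&=A\bz(k)+(I-A)\big(\bz(k)-\hat\bz(k)\big)+\bh(k+1)-\bh(k).\label{track}
\end{align}
Equation~\eqref{code} is the encoder and decoder of~\cite{CL}. The first two terms of~\eqref{track} add up to $A\hat\bz(k)+\bz(k)-\hat\bz(k)$, so the agents transmit only the outputs of $Q$. Multiplying~\eqref{track} by $J$ gives the usual conservation law of dynamic average consensus~\cite{ZM}:
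\begin{equation}\label{mean}
J\bz(k)=J\bh(k)\qquad(k\ge0).
\end{equation}

\begin{center}
\begin{tabular}{p{0.93\linewidth}}
\toprule
\textbf{Algorithm 1:} D-QAGT~\cite{CL}\\
\midrule
Let $\bchi(k)$ be the tracker of $g(\bx(k))$, let $\by(k)$ be the tracker of $\nabla_2f(\bx(k),\bchi(k))$, and set
\[
\bx(k+1)=\bx(k)-\alpha\big[\nabla_1f(\bx(k),\bchi(k))+\nabla g(\bx(k))\,\by(k)\big].
\]
Each round updates $\bx$, then $\bchi$, then $\by$.\\
\bottomrule
\end{tabular}
\end{center}

We use the following parameters.
\begin{itemize}
\item The constants $c_0,c_1,c_2$ bound $\|\bx(0)-\bx^*\|_\infty$, $\|\bchi(0)\|_\infty$, $\|\by(0)\|_\infty$, respectively. Put
\[
\theta=\big(\sqrt{Nn}\,c_0;\ \sqrt{Nr}\,c_1;\ \sqrt{Nr}\,c_2\big),\qquad \nu=\sqrt{Nr}\,l_0 .
\]
\item The stepsize obeys
\begin{equation}\label{alpha}
0<\alpha\le\frac2{\mu+l_1},\qquad
\alpha<\bar\alpha:=\frac{\mu(1-\kappa)^2}{l_3(\mu+l_1)\big((1-\kappa)(l_1+l_2)+2l_2l_3\big)} .
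\end{equation}
\item The rate is any $\gamma\in(\rho(T),1)$, where $T$ is the nonnegative matrix
\[
T=\begin{bmatrix}
1-\mu\alpha&\alpha l_1&\alpha l_3\\
\alpha l_1l_3&\kappa+\alpha l_1l_3&\alpha l_3^2\\
\alpha l_1l_2&\alpha l_1l_2+2l_2&\kappa+\alpha l_2l_3
\end{bmatrix}.
\]
Put
\[
t=\gamma-\rho(T),\qquad C=\frac{(1+\|T\|)^2}{t^2}\Big(\|\theta\|+\frac{\sqrt2\,\nu}{t}\Big).
\]
\end{itemize}

\subsection{Convergence analysis}

Call a tracker \emph{$Z$-accurate at time $k$} if $\|\bz(k)-J\bz(k)\|\le Z\gamma^k$ and the quantizer in~\eqref{code} is unsaturated at time $k$. The next lemma contains all the estimates on the network and the quantizer.

\begin{lemma}\label{tracker}
Let Assumption~\ref{a1} hold, and let $Z,B\ge0$ satisfy
\[
\|\bz(0)\|\le Z,\qquad \kappa Z+B+\nu\le\gamma Z,\qquad 4Z+l_0\le(2L+1)\,l_0\gamma .
\]
Then the tracker is $Z$-accurate at time $0$. If it is $Z$-accurate at time $k$ and $\|\bh(k+1)-\bh(k)\|\le B\gamma^k$, then it is $Z$-accurate at time $k+1$ and $\|\bz(k+1)-\bz(k)\|\le2Z\gamma^k$.
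\end{lemma}

\begin{proof}
The first claim holds because $\|\bz(0)-J\bz(0)\|$ and $\|\bz(0)\|_\infty$ are at most $Z\le(L+\frac12)l_0$.

Accuracy at time $k$ gives $\|\bz(k)-\hat\bz(k)\|_\infty\le l(k)/2$, and so $\|\bz(k)-\hat\bz(k)\|\le\nu\gamma^k/2$. Subtract the \emph{old} average $J\bz(k)$ from~\eqref{track} and use~\eqref{graph}:
\begin{equation}\label{key}
\|\bz(k+1)-J\bz(k)\|\le(\kappa Z+\nu+B)\gamma^k\le Z\gamma^{k+1}.
\end{equation}
The consensus vector nearest to $\bz(k+1)$ is $J\bz(k+1)$, so $\|\bz(k+1)-J\bz(k+1)\|\le Z\gamma^{k+1}$. Both $\bz(k)$ and $\bz(k+1)$ lie within $Z\gamma^k$ of $J\bz(k)$, so they are at most $2Z\gamma^k$ apart. Hence
\[
\|\bz(k+1)-\hat\bz(k)\|_\infty\le(2Z+l_0/2)\gamma^k\le(L+\tfrac12)\,l(k+1),
\]
and the quantizer is unsaturated at time $k+1$.
\end{proof}

The other two lemmas concern only the matrix $T$. The first shows that $\gamma$ can be chosen, and the second supplies the radii for the induction.

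\begin{lemma}\label{radius}
If $\alpha$ satisfies~\eqref{alpha}, then $\rho(T)<1$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app1}.
\end{proof}

\begin{lemma}\label{radii}
There is a vector $p\ge\theta$ with $Tp+(0;\nu;\nu)\le\gamma p$ and $\|p\|\le C$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app2}.
\end{proof}

\begin{theorem}\label{main}
Let Assumptions~\ref{a1} and~\ref{a2} hold, let $\alpha$ satisfy~\eqref{alpha}, and let $\gamma\in(\rho(T),1)$. If
\begin{equation}\label{levels}
2L+1\ge\frac{4C+l_0}{l_0\gamma},
\end{equation}
then no quantizer of D-QAGT ever saturates, and for all $k\ge0$
\[
\Big(\|\bx(k)-\bx^*\|^2+\|\bchi(k)-J\bchi(k)\|^2+\|\by(k)-J\by(k)\|^2\Big)^{1/2}\le C\gamma^k .
\]
\end{theorem}

\begin{proof}
Take $p=(U;V;W)$ from Lemma~\ref{radii} and put $S=\alpha(l_1U+l_1V+l_3W)$. Row by row, the inequality of that lemma reads
\begin{align}
(1-\mu\alpha)U+\alpha(l_1V+l_3W)&\le\gamma U,\label{r1}\\
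\kappa V+l_3S+\nu&\le\gamma V,\label{r2}\\
\kappa W+l_2(S+2V)+\nu&\le\gamma W.\label{r3}
\end{align}
Since $p\ge\theta$ and $V,W\le C$, Lemma~\ref{tracker} applies to $\bchi$ with $(Z,B)=(V,\,l_3S)$ and to $\by$ with $(Z,B)=(W,\,l_2(S+2V))$. As $\|p\|\le C$, it suffices to prove that at every time $k$
\[
\|\bx(k)-\bx^*\|\le U\gamma^k,\qquad \bchi\text{ is $V$-accurate},\qquad \by\text{ is $W$-accurate}.
\]
This holds at time $0$. Assume it at time $k$, and omit the argument $k$.

By~\eqref{mean}, $J\bchi=Jg(\bx)$ and $J\by=J\nabla_2f(\bx,\bchi)$. With~\eqref{chain}, the update of $\bx$ therefore becomes $\bx(k+1)=\bx-\alpha(\nabla f(\bx)+\bd)$, where
\[
\bd=F(\bx,\bchi)-F(\bx,J\bchi)+\nabla g(\bx)(\by-J\by),\qquad \|\bd\|\le(l_1V+l_3W)\gamma^k .
\]
Since $\nabla f(\bx^*)=0$, (F2) and~\eqref{r1} give $\|\bx(k+1)-\bx^*\|\le U\gamma^{k+1}$. Also $\|\nabla f(\bx)\|\le l_1U\gamma^k$, so $\bx$ moves by at most $S\gamma^k$ in this round.

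Hence $g(\bx)$ moves by at most $l_3S\gamma^k$. By Lemma~\ref{tracker}, $\bchi$ is $V$-accurate at time $k+1$ and moves by at most $2V\gamma^k$.

Hence $\nabla_2f(\bx,\bchi)$ moves by at most $l_2(S+2V)\gamma^k$. By Lemma~\ref{tracker}, $\by$ is $W$-accurate at time $k+1$. This completes the induction.
\end{proof}

It remains to compare constants with~\cite{CL}. That paper uses the matrix
\[
H=\begin{bmatrix}
1-\mu\alpha&\alpha l_1&\alpha l_3\\
\alpha l_1l_3(1+l_3)&\kappa+\alpha l_1l_3&\alpha l_3^2\\
\alpha l_1l_2(1+l_3)^2&\alpha l_1l_2(1+l_3)+2l_2&\kappa+\alpha l_2l_3(1+l_3)
\end{bmatrix}
\]
and the parameter ranges
\begin{equation}\label{CLrange}
0<\alpha<\frac{\mu(1-\kappa)^2}{l_3(\mu+l_1+l_2l_3)\big((1-\kappa)(l_1+l_2+l_2l_3)+2l_2l_3\big)},\qquad \rho(H)<\gamma<1 .
\end{equation}
For $0<\epsilon<\min\{\gamma-\rho(H),2\|H\|\}$, its constants are
\begin{align*}
c_3&=3\sqrt3\max\Big\{\frac{4\|H\|^2}{\epsilon^2},\frac{\epsilon^2}{4\|H\|^2}\Big\},\qquad C_1=2(l_2+1)\nu,\\
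C_0&=c_3\Big(\sqrt{Nnc_0^2+4Nr(c_1^2+c_2^2)}+\frac{C_1}{\gamma-\rho(H)-\epsilon}\Big),\\
\zeta&=\max\big\{\alpha l_1(1+l_3)(l_2+l_3),\ l_2+\alpha l_1(l_2+l_3)+2,\ \alpha l_3(l_2+l_3)+2\big\}.
\end{align*}

\begin{corollary}[the main theorem of~\cite{CL}]\label{cor}
Let Assumptions~\ref{a1} and~\ref{a2} and~\eqref{CLrange} hold, with $\alpha\le2/(\mu+l_1)$. If
\begin{equation}\label{CLlevels}
2L+1\ge2\max\Big\{\frac{\zeta C_0+3C_1}{l_0\gamma},\frac{\sqrt{4c_1^2+4c_2^2}}{l_0}\Big\}+1,
\end{equation}
then the conclusions of Theorem~\ref{main} hold and $C\le C_0/3$. In particular, $\|\bx(k)-\bx^*\|\le C_0\gamma^k$ for all $k$.
\end{corollary}

\begin{proof}
The stepsize bound in~\eqref{CLrange} is smaller than $\bar\alpha$, so~\eqref{alpha} holds. Since $0\le T\le H$, (F1) gives $\|T\|\le\|H\|$ and $t\ge\gamma-\rho(H)>\epsilon$. From $H_{11}+H_{12}\ge1$ we get $1\le\sqrt2\|H\|$. Thus
\[
\frac{(1+\|T\|)^2}{t^2}\le\frac{(1+\sqrt2)^2\|H\|^2}{\epsilon^2}\le\frac{c_3}{3}.
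\]
As $\sqrt2\,\nu\le C_1$, a termwise comparison gives $C\le C_0/3$. Finally, $\zeta\ge2$ and $l_0\le C_1$, so the right side of~\eqref{levels} is at most one third of that of~\eqref{CLlevels}.
\end{proof}

\begin{remark}\label{local}
The induction places each pair $(\bx(k),\bchi(k))$ in the bounded set
\[
\{(\bx,\bz):\ \|\bx-\bx^*\|\le C,\ \|\bz-Jg(\bx)\|\le C\}
\]
before any Lipschitz bound is applied to that pair. So the constants $l_1,l_2,l_3$ need only be valid on a neighbourhood of this set.
\end{remark}

\section{Examples}

Two examples explain how~\eqref{alpha} differs from~\eqref{CLrange}. In both, $N=2$, $n=r=1$ and $A=J$, so $\kappa=0$.

\medskip\noindent
\textbf{Example 1:} (The bound $\alpha\le2/(\mu+l_1)$ is needed.) Let $0<\mu<l_1$ and $2/(\mu+l_1)<\alpha<2/\mu$. Take $f_1=\mu x_1^2/2$, $f_2=l_1x_2^2/2$, $g_1=g_2=0$ and $x_2(0)=1$. Assumption~\ref{a2} holds for all $l_2,l_3>0$. As $l_2,l_3\to0$, the stepsize bound in~\eqref{CLrange} tends to infinity, and
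\[
\rho(H)\to|1-\mu\alpha|<\min\{1,\ \alpha l_1-1\}.
\]
So for small $l_2,l_3$, condition~\eqref{CLrange} holds with some $\gamma<\alpha l_1-1$. But for every $L$ we have $x_2(k)=(1-\alpha l_1)^k$, which is not $O(\gamma^k)$. Thus the rate $\gamma$ cannot be guaranteed beyond $\alpha=2/(\mu+l_1)$. For $\mu=1$, $l_1=6$ and $\alpha=1/2$, the iterates $x_2(k)=(-2)^k$ even diverge.

\medskip\noindent
\textbf{Example 2:} (The range of $\gamma$ in~\eqref{CLrange} can be empty.) Take $f_i=x_i^2/2$ and $g_i=x_i/2$, with constants $\mu=l_1=l_3=1$ and $l_2=1/10$. The stepsize bound in~\eqref{CLrange} is $1/2.94$, so it allows $\alpha=1/3$. Both rows of the upper left $2\times2$ block of $H$ are then $(2/3,\,1/3)$, and (F1) gives $\rho(H)\ge1$. On the other hand, \eqref{alpha} holds with $\bar\alpha=1/2.6$. Hence $\rho(T)<1$, and Theorem~\ref{main} gives linear convergence for this stepsize too.

\section{Conclusion}

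We proved the linear convergence of D-QAGT by writing it as an inexact gradient step followed by two copies of one quantized tracker. The estimate~\eqref{key} controls each tracker, and three scalar inequalities close the induction. With the necessary stepsize restriction made explicit, the result contains the theorem of Chen and Liang and requires fewer quantization levels.

\section{Appendix}

\subsection{Proof of Lemma~\ref{radius}}\label{app1}

Put
\[
v=\frac{l_3}{1-\kappa},\qquad w=\frac{l_2(1+2v)}{1-\kappa},\qquad D=l_1v+l_3w .
\]
Then $\bar\alpha=\mu/((\mu+l_1)D)$, so $\alpha<\bar\alpha$ says that $\alpha(l_1D/\mu+D)<1$. Choose $u>D/\mu$ such that $s:=\alpha(l_1u+D)$ is still less than $1$. The positive vector $q=(u;v;w)$ satisfies
\[
Tq=\big((1-\mu\alpha)u+\alpha D;\ \ \kappa v+l_3s;\ \ \kappa w+l_2(s+2v)\big)<q
\]
strictly in every entry. Hence $Tq\le\lambda q$ for some $\lambda\in(0,1)$. Since $T\ge0$, we get $T^kq\le\lambda^kq$, so $T^k\to0$ and $\rho(T)<1$. \qed

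\subsection{Proof of Lemma~\ref{radii}}\label{app2}

A principal minor of $\gamma I-T$ of order $m$ is a product of $m$ factors $\gamma-\lambda$, where $|\lambda|\le\rho(T)$ by (F1). Each factor has modulus at least $t$. The real factors are positive and the others come in conjugate pairs, so the minor is at least $t^m$. Therefore $\Delta:=\det(\gamma I-T)\ge t^3$, and the adjugate matrix
\[
P=\Delta\,(\gamma I-T)^{-1}=\Delta\sum_{j\ge0}\gamma^{-j-1}T^j
\]
is nonnegative with diagonal entries at least $t^2$. If $\sigma_1\ge\sigma_2\ge\sigma_3$ are the singular values of $\gamma I-T$, then $\|P\|=\Delta/\sigma_3=\sigma_1\sigma_2\le(1+\|T\|)^2$. With $b=(0;\nu;\nu)$, set
\[
p=P\big(t^{-2}\theta+t^{-3}b\big).
\]
Then $p\ge t^{-2}P\theta\ge\theta$, $(\gamma I-T)p=\Delta(t^{-2}\theta+t^{-3}b)\ge b$, and $\|p\|\le C$. \qed

\begin{thebibliography}{99}

\bibitem{CL} Z. Chen and S. Liang: Distributed aggregative optimization with quantized communication. Kybernetika 58 (2022), 123--144. Statements are quoted from the version arXiv:2201.01969.

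\bibitem{HJ} R. A. Horn and C. R. Johnson: Matrix Analysis. Second edition. Cambridge University Press, 2013.

\bibitem{LFXZ} T. Li, M. Fu, L. Xie, and J.-F. Zhang: Distributed consensus with limited communication data rate. IEEE Trans. Automat. Control 56 (2011), 279--292.

\bibitem{LXH} X. Li, L. Xie, and Y. Hong: Distributed aggregative optimization over multi-agent networks. arXiv:2005.13436.

\bibitem{MSL} S. Magn\'usson, H. Shokri-Ghadikolaei, and N. Li: On maintaining linear convergence of distributed learning and optimization under limited communication. arXiv:1902.11163.

\bibitem{MSLee} N. Michelusi, G. Scutari, and C.-S. Lee: Finite-bit quantization for distributed algorithms with linear convergence. arXiv:2107.11304.

\bibitem{NOS} A. Nedi\'c, A. Olshevsky, and W. Shi: Achieving geometric convergence for distributed optimization over time-varying graphs. SIAM J. Optim. 27 (2017), 2597--2633.

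\bibitem{PZJ} Y. Pu, M. N. Zeilinger, and C. N. Jones: Quantization design for distributed optimization. arXiv:1504.02317.

\bibitem{XK} R. Xin and U. A. Khan: A linear algorithm for optimization over directed graphs with geometric convergence. IEEE Control Systems Letters 2 (2018), 315--320.

\bibitem{XWYX} Y. Xiong, L. Wu, K. You, and L. Xie: Quantized distributed gradient tracking algorithm with linear convergence in directed networks. arXiv:2104.03649.

\bibitem{ZM} M. Zhu and S. Mart\'inez: Discrete-time dynamic average consensus. Automatica 46 (2010), 322--329.

\end{thebibliography}

\end{document}
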